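# RangePack: Multi-Block Guarantees for Privacy Budget Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that trains models under differential privacy (DP) must decide which tasks receive the finite budget of each data block. Under Rényi DP this decision is the *privacy knapsack* problem of Tholoniat et al., whose scheduler, DPack, comes with a guarantee of about half the optimum for a single block only. We obtain a $1/2-\eta$ guarantee for **any number of blocks**, in deterministic polynomial time. The result applies when tasks request ranges of consecutive blocks, the number $r$ of Rényi orders is fixed, and block capacities are within a fixed factor of one another. If the budget may be exceeded by an $\eta$ fraction, we obtain $1-\eta$ of the optimum for arbitrary capacities. That relaxation is necessary: with strict budgets and three orders there is no polynomial-time approximation scheme unless P = NP. When $r$ is part of the input and blocks are identical, we give an $O(\log r)$-approximation and a nearly matching hardness result.

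## 1 Introduction

Every DP computation on a block of user data spends some of that block's privacy budget, and the budget is never refunded. An operator with many training tasks therefore faces a packing problem. With Rényi DP (RDP) accounting, the problem has an unusual feature. Each block tracks its spending at several *orders*, and it is within budget as long as one of them is.

Tholoniat et al. [1] formalized this as the privacy knapsack problem. They proved that it is NP-hard, that it has a fully polynomial approximation scheme (FPTAS) for one block, and that it has none for two blocks unless P = NP. Their main algorithmic guarantee is that DPack collects about half of the optimal weight on one block.

Real tasks, however, read many blocks, typically the last few days or weeks of a stream. Known results do not reach this case. Trying all $r^m$ choices of orders for $m$ blocks takes exponential time. Algorithms for packing intervals need the constraints to be fixed in advance, whereas here the scheduler chooses each block's constraint together with the tasks.

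This paper gives multi-block guarantees for tasks that request ranges of consecutive blocks. To our knowledge, they are the first with a ratio independent of the numbers of tasks, blocks and orders. In the table, $m$ is unrestricted and $\eta>0$ is any constant.

| Orders | Capacities | Fraction of the optimum | Limit |
|---|---|---|---|
| fixed $r$ | bounded spread, strict | $1/2-\eta$ (**Property 9**) | no PTAS for $r=3$ (Property 1) |
| fixed $r$ | arbitrary, overshoot $\eta$ | $1-\eta$ (**Property 7**) | overshoot is needed (Property 1) |
| $r$ in the input | identical, strict | $\Omega(1/\log r)$ (Property 10) | $1/(\log r)^{1-\eta}$ is hard (Property 2) |

The first two rows are our main results. Their algorithm, *RangePack*, uses a linear program to set aside tasks that are valuable but use almost no budget. The dual prices bound the value of all other tasks. We use that bound to show that a near-optimal schedule aligns with a tree of constant degree. A dynamic program then finds the tree, the orders and the tasks together.

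§2 reviews the problem and what was known. §3 states our results and gives the algorithms. §4 discusses when they apply, §5 covers related work, and §6 concludes. The hardness proofs are in Appendix A.

## 2 Background

### 2.1 DP Background

We need two facts about RDP [5]. First, a mechanism has a privacy loss at each order $\alpha>1$, and losses at the same order add up under composition. Second, total loss $\ell$ at any one order $\alpha$ implies $(\ell+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP.

A fresh block with target $(\epsilon,\delta)$ thus has capacity $\epsilon-\frac{\log(1/\delta)}{\alpha-1}$ at order $\alpha$. Systems track a finite set $A$ of orders, and we write $r=|A|$. In [1], $r$ is treated as a constant, and the standard set has twelve orders.

### 2.2 Privacy Scheduling Background

There are $n$ tasks with weights $w_i>0$ and $m$ blocks. Task $i$ demands $d_{ij\alpha}$ from block $j$ at order $\alpha$, where the capacity is $c_{j\alpha}$. All numbers are rational. Privacy knapsack asks for a set $S$ of maximum weight $w(S)$ such that

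$$\forall j\in[m]\ \ \exists\alpha\in A:\quad \sum_{i\in S}d_{ij\alpha}\le c_{j\alpha}.$$

We write OPT for the optimal weight.

**One block.** The guarantee for DPack is Property 5 of [1]. As with any density-greedy rule, obtaining one half requires also comparing with the best single task. The same paper gives an FPTAS for this case.

**A fixed number of blocks.** Enumerating the orders leaves an $m$-dimensional knapsack, which has a polynomial-time approximation scheme (PTAS) [6]. The recent scheme of [7] takes time $n^{(m-1)/(2\eta)+O(m)}$ for each choice of orders.

**Arbitrary sets of blocks.** Already for $r=1$ the problem contains independent set, with one task per vertex and one block per edge. It is therefore NP-hard to approximate within $n^{1-\eta}$ [18]. A constant ratio requires some structure in the requests.

## 3 Privacy Scheduling over Block Ranges

### 3.1 The Range Privacy Knapsack Problem

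**Formulation.** In a *range instance*, task $i$ has a range $I_i=\{a_i,\dots,b_i\}$ and a curve $(d_{i\alpha})_{\alpha\in A}$ of positive demands. It demands $d_{i\alpha}$ from every block of $I_i$ and nothing from other blocks. The curves may have any shape.

An order is *open* at block $j$ if $c_{j\alpha}>0$. We delete blocks with no open order, along with the tasks that request them. We also delete orders that are open nowhere.

An *assignment* $\sigma$ chooses an open order $\sigma(j)$ for each block. Put

$$\operatorname{load}_j(S,\sigma)=\sum_{i\in S:\ j\in I_i}d_{i\sigma(j)}.$$

The pair $(S,\sigma)$ is *feasible* if $\operatorname{load}_j(S,\sigma)\le c_{j\sigma(j)}$ for all $j$.

**Normalization.** We scale each order separately so that $\max_j c_{j\alpha}=1$. The *spread* $\kappa$ is the reciprocal of the smallest open capacity. Blocks are *identical* if all capacities equal 1 after scaling. Fresh blocks with a common privacy target are identical, and a single block has $\kappa=1$.

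**Limits.** Two properties bound what an algorithm can achieve. They are proved in Appendix A.

**Property 1.** *Unless P = NP, range instances have no PTAS, even with $r=3$, identical blocks and unit weights.*

**Property 2.** *Let $r$ be part of the input and let the blocks be identical. Unless P = NP, no polynomial-time algorithm guarantees a constant fraction of OPT on range instances. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}N})$, none guarantees $\mathrm{OPT}/(\log r)^{1-\eta}$ for a fixed $\eta\in(0,1)$. Both statements hold even if the algorithm may use twice the capacity.*

### 3.2 Structure of Near-Optimal Schedules

**Sizes.** For a nonempty $T\subseteq A$, let $s_{iT}=\max_{\alpha\in T}d_{i\alpha}$. Under an assignment $\sigma$, task $i$ *sees* the orders $T_i=\sigma(I_i)$, and its *size* is $s_i=s_{iT_i}$. Although each block enforces only one order, contiguity bounds the total size at every block.

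**Property 3.** *If $(S,\sigma)$ is feasible, then $\sum_{i\in S:\,j\in I_i}s_i\le 2r$ for every block $j$.*

*Proof.* Fix $\alpha$. A range that contains $j$ and sees $\alpha$ contains either the last $\alpha$-block at or before $j$ or the first $\alpha$-block after $j$. Each of these blocks has load at most 1. So these tasks have total $\alpha$-demand at most 2. Now sum over $\alpha$. ∎

**Prices.** Sizes depend on the unknown assignment. We therefore price all pairs $(i,T)$ at once. Write $p(I)=\sum_{j\in I}p_j$.

**Property 4.** *Let $r$ be fixed. Suppose that $\mathrm{OPT}>0$, that open capacities lie in $[\mu,1]$, and that $0<\gamma\le\mu/4$. In polynomial time one can compute a set $F$ of pairs $(i,T)$, called* free*, such that:*

*(a) For every block $j$, $\ \sum_{(i,T)\in F:\,j\in I_i}s_{iT}\le\gamma$.*

*(b) For every feasible $(S,\sigma)$ there are prices $p_j>0$ with $p([m])\le 2^{r+2}\,\mathrm{OPT}/\gamma$ and*

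$$w_i\le s_i\,p(I_i)\qquad\text{for all }i\in S\text{ with }(i,T_i)\notin F.$$

*Proof.* Call $(i,T)$ *eligible* if $s_{iT}\le\mu/2$ and every block of $I_i$ has an open order in $T$. Solve the following linear program over the eligible pairs:

$$\max\sum w_i z_{iT}\quad\text{s.t.}\quad\sum_{(i,T):\,j\in I_i}s_{iT}z_{iT}\le\gamma\ \ \forall j,\qquad 0\le z\le1.\tag{1}$$

Let $V$ be its value and $z$ an optimal solution. The dual minimizes $\gamma\sum_j q_j+\sum y_{iT}$ subject to $s_{iT}q(I_i)+y_{iT}\ge w_i$ and $q,y\ge0$. Take an optimal dual solution, and let $F$ consist of the eligible pairs with $w_i>s_{iT}q(I_i)$. These pairs have $y_{iT}>0$, so $z_{iT}=1$ by complementary slackness. This proves (a).

Next we show that $V\le2^{r+1}\mathrm{OPT}$. Fix $T$, and give task $i$ the size $s_{iT}$. Sample each task with $(i,T)$ eligible independently with probability $z_{iT}$. Keep a sampled task $i$ if the other sampled tasks containing $a_i$ have total size at most $\mu/2$. By Markov's inequality, a sampled task is kept with probability at least $1-2\gamma/\mu\ge1/2$.

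The kept tasks through any block all contain the left endpoint of the one that starts last. Their total size is therefore at most $\mu$. Giving each covered block an open order from $T$ makes the kept set feasible. Hence $\sum_i w_iz_{iT}\le2\,\mathrm{OPT}$, and summing over $T$ bounds $V$.

For (b), set

$$p_j=q_j+\frac{\mathrm{OPT}}m+\sum_{i\in S:\ a_i=j,\ s_i>\mu/2}\frac{w_i}{s_i}.$$

Then $p([m])\le V/\gamma+(1+2/\mu)\mathrm{OPT}\le2^{r+2}\mathrm{OPT}/\gamma$. If $s_i>\mu/2$, the last term gives $w_i\le s_ip(I_i)$. Otherwise $(i,T_i)$ is eligible, and the inequality holds unless the pair is free. ∎

**Trees.** A *$Q$-tree* is a rooted tree whose nodes are intervals of blocks. The root is $[m]$, the leaves are single blocks, and every internal node is partitioned into between 2 and $Q$ children.

The *home* of a range $I$ is the lowest node containing it. Its *extension* $I^+$ is the union of those children of the home that meet $I$. If $I$ is a single block, then $I^+=I$.

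The next property says that, after a cheap deletion, extending the ranges adds little load at every block.

**Property 5.** *For $U\ge1$ and $\gamma,\theta\in(0,1)$ there is a computable $Q=Q(U,\gamma,\theta)$ for which the following holds. Let ranges $(I_i)_{i\in S}$ have sizes $s_i>0$ totaling at most $U$ at each block, and let prices $p_j>0$ have sum $P$. Then there are a $Q$-tree and a set $D\subseteq S$ such that*

$$\sum_{i\in D}s_i\,p(I_i)\le\theta P,\qquad\quad\sum_{i\in S\setminus D:\ j\in I_i^+\setminus I_i}s_i\le\gamma\quad\forall j.$$

*Proof.* Single-block ranges are never extended. We keep them all and consider only the others.

Place block $j$ at $x_j=p_1+\dots+p_{j-1}+p_j/2$. Range $i$ has the *span* $[x_{a_i},x_{b_i}]$, of length $\lambda_i\ge p(I_i)/2$. Call $s_i\lambda_i$ its *area*. A span containing a real point $y$ also contains the last block placed at or before $y$. So the spans through any point have total size at most $U$, and the total area is at most $UP$.

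*Step 1: separate the scales.* Let $B=\lceil14U^2/(\gamma\theta)\rceil$. Choose $u$ uniformly from $\{1,\dots,B\}$, and put $g_\ell=PB^{u-B\ell}$ for $\ell\ge0$. Choose $\tau$ uniformly from $[0,g_0)$. The *cells* of level $\ell$ are the intervals $[\tau+kg_\ell,\tau+(k+1)g_\ell)$ with $k\in\mathbb Z$. Each cell has $B^B$ subcells at the next level.

Since $B\lambda_i\le g_0$, there is a unique $\ell\ge0$ with $g_{\ell+1}<B\lambda_i\le g_\ell$. This is the *level* of range $i$. The range is *regular* if $Bg_{\ell+1}\le\lambda_i$ and its span lies in one cell of level $\ell$.

The first condition fails only if some grid width lies in $(\lambda_i/B,B\lambda_i)$. That interval contains at most two numbers $PB^k$ with $k\in\mathbb Z$, and each is a grid width only if $u\equiv k\pmod B$. So the first condition fails with probability at most $2/B$. Given $u$, the second fails with probability $\lambda_i/g_\ell\le1/B$. Fix $u$ and $\tau$ for which the irregular ranges have area at most $3UP/B$.

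*Step 2: stop where errors accumulate.* The *end cells* of a regular range of level $\ell$ are the two cells of level $\ell+1$ containing the endpoints of its span. They are distinct, and each has length at most $\lambda_i/B$. Let $e(C)$ be the total size of the regular ranges having $C$ as an end cell. Then

$$\sum_C e(C)\,|C|\le 2UP/B.\tag{2}$$

Also $e(C)\le2U$, because every span counted in $e(C)$ contains one of the two boundary points of $C$.

Let $E(C)=\sum_{C'\supseteq C}e(C')$. A *stopping cell* is an inclusion-maximal cell with $E(C)>\gamma/2$. Stopping cells are disjoint, and none has level 0. The function $\sum_Ce(C)\mathbf 1_C$ exceeds $\gamma/2$ on each of them. By (2), their total length is at most $4UP/(B\gamma)$.

Let $D$ consist of the irregular ranges and the ranges whose span lies inside a stopping cell. Then

$$\sum_{i\in D}s_ip(I_i)\le2\left(\frac{3UP}B+\frac{4U^2P}{B\gamma}\right)\le\frac{14U^2P}{B\gamma}\le\theta P.$$

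*Step 3: build the tree.* Let $C$ be a stopping cell. The *mass* of a block $j$ in $C$ is the total size of the surviving ranges with end cell $C$ and endpoint $j$. The masses in $C$ sum to at most $2U$.

Scan the blocks of $C$ from left to right, grouping them into *pieces*. Whenever the next block would raise the current piece's mass above $\gamma/2$, close that piece and make the next block a piece by itself. Each such event uses more than $\gamma/2$ of the mass. So there are at most $8U/\gamma+1$ pieces, and each is a single block or has mass at most $\gamma/2$.

Identify each cell with the blocks placed in it, and ignore empty cells. The root's children are the cells of level 0, of which there are at most two. The children of a cell with at least two blocks are its subcells, except that each stopping subcell is replaced by its pieces. Pieces are halved recursively. The process ends because the $x_j$ are distinct. Contracting nodes with one child gives a $Q$-tree with $Q=B^B\lceil8U/\gamma+1\rceil$.

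*Step 4: bound the added load.* A surviving range of level $\ell$ lies in a cell $J$ of level $\ell$, and $J$ is not contained in a stopping cell. Thus $J$ is a node. It is the range's home, since the endpoints lie in different subcells.

If $j\in I_i^+\setminus I_i$, then $j$ shares a child of $J$ with an endpoint of $I_i$. There are two cases.

- The child is an end cell of $i$ that is not contained in a stopping cell. The cells containing $x_j$ and not contained in a stopping cell form a chain, on which $E\le\gamma/2$. So such ranges have total size at most $\gamma/2$.
- The child is a piece of an end cell of $i$. This is the unique piece containing $j$. It also contains an endpoint different from $j$, so its mass is at most $\gamma/2$.

The two cases together contribute at most $\gamma$. ∎

### 3.3 RangePack Algorithm

The algorithm searches over trees, assignments and task sets simultaneously. It charges each task along its extension, but only at orders that its true range sees. Define the integer *charge*

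$$h_{iT}(\alpha)=\begin{cases}\lfloor n\,d_{i\alpha}/\gamma\rfloor&\text{if }\alpha\in T\text{ and }(i,T)\notin F,\\0&\text{otherwise.}\end{cases}$$

A triple consisting of a $Q$-tree, an assignment $\sigma$ and a task set $S$ is *valid* if

$$\sum_{i\in S:\ j\in I_i^+}h_{iT_i}(\sigma(j))\le\frac n\gamma\,\bigl(c_{j\sigma(j)}+\gamma\bigr)\qquad\forall j.\tag{3}$$

**Property 6.** *A valid triple maximizing $w(S)$ can be found with $(mn/\gamma)^{O(rQ)}$ arithmetic operations.*

*Proof.* Let $M=\lfloor n(1+\gamma)/\gamma\rfloor+1$. This exceeds every right side of (3), so truncating sums of charges at $M$ does not change any test.

The *signature* of an assignment on an interval $J$ records, for each order, its first and last occurrence in $J$, or that it does not occur. There are at most $(m+1)^{2r}$ signatures. We use three observations about a node $J$.

1. The signatures of its children determine its own signature.
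2. They also determine $T_i$ for every task with home $J$, since $I_i$ meets each child in a prefix or a suffix.
3. If a task's home is a proper ancestor of $J$, its extension either contains $J$ or misses it. Such tasks therefore add the same charge vector to all blocks of $J$.

For an interval $J$, a signature $\phi$ and a vector $v\in\{0,\dots,M\}^A$, define $W(J,\phi,v)$ as follows. It is the maximum weight over $Q$-trees on $J$, assignments on $J$ with signature $\phi$, and sets of tasks with ranges inside $J$. The constraint is that (3) holds on $J$ after adding $v(\sigma(j))$ to its left side. The value is $-\infty$ if no choice qualifies.

If $J=\{j\}$, the signature names the order. The entry is then a knapsack problem with integer capacity below $M$.

Otherwise, enumerate the partitions of $J$ into intervals $J_1,\dots,J_k$ with $2\le k\le Q$, and the signatures $\phi_1,\dots,\phi_k$ that combine to $\phi$. Every task with home $J$ now has a known charge vector, which it adds to each child it meets. Start from the state $(v,\dots,v)$ and process these tasks one at a time, accepting or rejecting each. This gives the best accepted weight for each truncated state $(v_1,\dots,v_k)$, of which there are at most $(M+1)^{rQ}$. Add $\sum_tW(J_t,\phi_t,v_t)$ and maximize.

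By the three observations, the children's subproblems are independent once their signatures and vectors are fixed. The recurrence is therefore exact, and the answer is $\max_\phi W([m],\phi,0)$. ∎

> **Algorithm 1: RangePack$(\eta)$**
> 1. Set $\mu=\eta/2$, $\gamma=\eta/8$, $\theta=\eta\gamma/2^{r+2}$ and $Q=Q(2r,\gamma,\theta)$.
> 2. Raise every open capacity below $\mu$ to $\mu$.
> 3. Solve (1) and its dual to obtain the free pairs $F$.
> 4. Return $(S,\sigma)$ from a valid triple of maximum weight.

**Property 7.** *Fix $r$ and $\eta\in(0,1)$. On every range instance, RangePack runs in deterministic polynomial time and returns $(S,\sigma)$ with*

$$w(S)\ge(1-\eta)\,\mathrm{OPT},\qquad\operatorname{load}_j(S,\sigma)\le c_{j\sigma(j)}+\eta\quad\forall j.$$

*Proof.* Since $Q$ and $\gamma$ are constants, the running time is polynomial. Let $c'$ be the raised capacities, and let $(S^*,\sigma^*)$ be optimal for them, with weight $\mathrm{OPT}'\ge\mathrm{OPT}$.

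*Weight.* We may assume $\mathrm{OPT}'>0$. Consider the tasks of $S^*$ whose pairs under $\sigma^*$ are not free. Apply Property 5 to them, with $U=2r$ from Property 3 and the prices from Property 4. We obtain a tree and a set $D$ with

$$w(D)\le\sum_{i\in D}s_ip(I_i)\le\theta\cdot2^{r+2}\mathrm{OPT}'/\gamma=\eta\,\mathrm{OPT}'.$$

This tree, $\sigma^*$ and $S^*\setminus D$ form a valid triple. Indeed, the tasks that contain $j$ demand at most $c'_{j\sigma^*(j)}$ there. A task with $j\in I_i^+\setminus I_i$ is charged only if it is not free and sees $\sigma^*(j)$. In that case $d_{i\sigma^*(j)}\le s_i$, and these sizes total at most $\gamma$. Hence the algorithm returns weight at least $(1-\eta)\mathrm{OPT}'$.

*Load.* In the returned solution, every task through $j$ sees $\sigma(j)$. Rounding loses less than $\gamma/n$ per task, so by (3) the non-free tasks demand at most $c'_{j\sigma(j)}+2\gamma$. The free tasks add at most $\gamma$ by Property 4(a), whose proof does not need a positive optimum. The load is thus at most $c_{j\sigma(j)}+\mu+3\gamma<c_{j\sigma(j)}+\eta$. ∎

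Before scaling, every capacity is at most $\epsilon$. So the schedule of Property 7 gives each block $((1+\eta)\epsilon,\delta)$-DP while collecting $1-\eta$ of the optimum for $(\epsilon,\delta)$.

### 3.4 Adapting to Strict Budgets

When tasks are small, the overshoot can be removed at little cost. We adapt the sampling argument of Călinescu et al. [9].

**Property 8.** *Fix $\xi\in(0,1/6]$. Let the spread be at most $\kappa$, and put $\beta=\xi/\kappa$ and $\zeta=\xi\beta^3/(2r)$. Suppose that $\operatorname{load}_j(S,\sigma)\le c_{j\sigma(j)}+\beta$ for all $j$, and that $s_i\le\zeta$ for all $i\in S$. In deterministic polynomial time one can find $S'\subseteq S$ with $(S',\sigma)$ feasible and $w(S')\ge(1-5\xi)w(S)$.*

*Proof.* Write $c_j=c_{j\sigma(j)}$, and round it down to a multiple $\hat c_j$ of $\beta$. Blocks with the same pair $(\sigma(j),\hat c_j)$ form a *class*. There are at most $r/\beta$ classes.

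Sample the tasks of $S$ pairwise independently, with a common probability in $[1-4\xi,1-3\xi]$. Since $\xi c_j\ge\beta$, the expected sampled load at $j$ is at most

$$(1-3\xi)(c_j+\beta)\le c_j-2\beta\le\hat c_j-\beta.$$

Its variance is at most $\zeta(c_j+\beta)\le2\zeta$. Call $j$ *overloaded* if its sampled load exceeds $\hat c_j$. By Chebyshev's inequality, this has probability at most $2\zeta/\beta^2$.

For each class meeting $I_i$, its first block in $I_i$ is a *checkpoint* of task $i$. Keep a sampled task if none of its checkpoints is overloaded. By a union bound, each task is kept with probability at least $1-4\xi-2r\zeta/\beta^3=1-5\xi$.

To check block $j$, take the kept task through $j$ that starts last. Let $j'\le j$ be its checkpoint in the class of $j$. Every kept task through $j$ contains $j'$, which has the same order and is not overloaded. So the load at $j$ is at most $\hat c_{j'}=\hat c_j\le c_j$.

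To derandomize, take the least prime $q\ge\max(n,1/\xi)$. Sample task $i$ when $(ai+b)\bmod q<\lfloor(1-3\xi)q\rfloor$, and try all $q^2$ pairs $(a,b)$. ∎

**Property 9.** *Fix $r$, $\kappa$ and $\eta\in(0,1)$. On range instances with spread at most $\kappa$ and any number of blocks, a deterministic polynomial-time algorithm returns a feasible schedule of weight at least $(1/2-\eta)\,\mathrm{OPT}$.*

*Moreover, there is $\zeta=\zeta(r,\kappa,\eta)>0$ such that the weight is at least $(1-\eta)\,\mathrm{OPT}$ whenever no demand lies in $(\zeta,1]$.*

*Proof.* Set $\xi=\eta/6$, and take $\beta$ and $\zeta$ from Property 8. Using sizes under an optimal assignment, split an optimal schedule into the set $S_{\rm large}$ of tasks with $s_i>\zeta$ and the remainder $S_{\rm small}$.

*Large tasks.* By Property 3, at most $2r/\zeta$ tasks of $S_{\rm large}$ contain any one block. A left-to-right dynamic program finds the best feasible schedule with this property. Its state at block $j$ is the set of chosen tasks through $j$, which must fit at some open order. Consecutive states must agree on tasks containing both blocks, and each weight is counted at the task's first block. There are $n^{O(r/\zeta)}$ states per block. The result has weight at least $w(S_{\rm large})$.

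*Small tasks.* Replace every demand above $\zeta$ by 3. The set $S_{\rm small}$ remains feasible, because none of its tasks sees a replaced demand. Run RangePack$(\beta)$ on this instance. All returned loads are at most $1+\beta<3$, so no returned task sees a replaced demand either. Property 8 now gives a feasible schedule of the original instance with weight at least

$$(1-5\xi)(1-\beta)\,w(S_{\rm small})\ge(1-\eta)\,w(S_{\rm small}).$$

The better of the two schedules has weight at least $(1-\eta)\mathrm{OPT}/2$. If no demand lies in $(\zeta,1]$, then $S_{\rm large}$ is empty, which gives the second claim. ∎

### 3.5 Adapting to Many Orders

When $r$ is part of the input, Property 2 rules out a constant ratio. We now nearly match its bound. Let $H_r=\sum_{t=1}^r1/t$.

We use the theorem of Grandoni, Mömke and Wiese [8] that unsplittable flow on a path, which is the range problem with $r=1$, has a PTAS.

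**Property 10.** *Fix $\eta\in(0,1)$. On range instances with identical blocks, a feasible schedule of weight at least $(1-\eta)\,\mathrm{OPT}/(4H_r)$ can be found in polynomial time, with $r$ part of the input.*

*Proof.* A schedule is *segmented* if the blocks can be partitioned into intervals, each using one order, so that every chosen task lies inside one interval. Run the PTAS for every interval and every order, and choose the best partition by dynamic programming. This obtains $1-\eta$ of the best segmented weight. It remains to show that this weight is at least $\mathrm{OPT}/(4H_r)$.

Let $(S,\sigma)$ be optimal. Choose $t\in[r]$ with probability $1/(tH_r)$, and let $R$ be the first $t$ orders of a uniformly random permutation of $A$. A task is *isolated* if $|T_i\cap R|=1$, and that one order is its *color*.

Let $f_i(t)$ be the probability that the first member of $T_i$ in the permutation is in position $t$. By symmetry among the first $t$ positions, the task is isolated with probability $t f_i(t)$ given $t$. Overall, it is isolated with probability $\sum_tf_i(t)/H_r=1/H_r$.

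*Mark* the blocks whose order lies in $R$. The marked blocks divide the line into gaps, possibly empty, including one at each end. Label each gap *left* or *right* with an independent fair coin. Keep an isolated task of $S$ if the gap before its first marked block is labeled *right* and the gap after its last marked block is labeled *left*. These gaps are distinct, so the expected kept weight is $\mathrm{OPT}/(4H_r)$.

The kept tasks through any block $j$ all contain a common marked block. This is clear if $j$ is marked. If $j$ lies in a gap labeled *left*, no kept task starts in that gap, so all of them contain the marked block preceding it. The other case is symmetric.

These tasks therefore have the same color, namely the order of that marked block. Their total demand at that order is at most 1. So each connected group of overlapping kept tasks covers an interval on which one order is feasible, and the kept set is segmented. ∎

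## 4 Applicability

**Workloads.** In both macrobenchmarks of [1], Alibaba-DP and Amazon Reviews, a task applies one mechanism to the most recent blocks. Their offline versions are range instances with identical blocks, so Properties 7, 9 and 10 all apply. Requests for nodes of a hierarchy of partitions are also ranges once the leaves are listed in depth-first order. The microbenchmark of [1], which draws arbitrary sets of blocks, is outside our model.

**Capacities.** Partly spent blocks may have a large spread. Property 7 still applies to them, but the exponent in Property 9 grows with $\kappa$. All our guarantees concern one offline batch.

**Running time and hardness.** The exponent of RangePack is a very large function of $r$ and $\eta$. The results determine what polynomial time can achieve, and we make no claim of practical speed. The hardness results, like those of [1], allow arbitrary demand curves. Particular families of mechanisms may be easier.

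## 5 Related Work

The closest work is DPack [1], whose problem we study and whose single-block guarantee we extend.

**Privacy scheduling.** DPF [2] provides fairness guarantees. Cohere [3] optimizes efficiency with an integer programming solver. DPBalance [4] proves economic properties of a mechanism that trades fairness against efficiency. We know of no multi-block approximation ratio for privacy knapsack in this literature.

**Unsplittable flow on a path.** For $r=1$, Properties 7 and 9 follow from the PTAS of [8]. Our contribution is the case $r\ge2$, and our proofs of these two properties do not use that PTAS. Property 1 shows that it cannot extend to three orders unless P = NP.

The split into large and small tasks and the sampling with deletions come from Călinescu et al. [9], who obtained ratio $2+\eta$ for uniform capacities. Batra et al. [10] gave a PTAS for bounded weight-to-demand ratios. To our knowledge, measuring the path through LP duality and decomposing it hierarchically goes back to their work. Grandoni et al. [11] studied how to trade small capacity violations for slack. The ingredients developed here are the size bound across orders, the pricing of task and order-set pairs, the stopping rule in Property 5, and the joint search over orders and trees.

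**Other techniques.** Randomly shifted grids are standard in geometric approximation [12]. Isolation by sampling at a random density is used for unique coverage [13]. The reduction for Property 1 builds on the hardness of independent set in unions of two interval graphs [14].

## 6 Conclusions

For range requests and a fixed set of orders, the one-half guarantee for privacy knapsack extends from one block to any number of blocks with bounded spread. An arbitrarily small overshoot gives a near-optimal schedule for all capacities. For unboundedly many orders and identical blocks, the best ratio is $(\log r)^{1-o(1)}$, assuming NP has no quasi-polynomial algorithms. Two questions remain open: the best constant under strict budgets, and whether it can be achieved without a bound on the spread.

## A Formal Proofs

### Proof of Property 1

Maximum independent set in cubic graphs has no PTAS unless P = NP [15]. Let $G$ be cubic with $\nu$ vertices. Its independence number satisfies $\operatorname{mis}(G)\ge\nu/4$.

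**The graph.** Replace each vertex by a path on five vertices, and attach its three edges to the first, third and fifth of them. The resulting graph $G'$ has $N=5\nu$ vertices and $11\nu/2$ edges.

An independent set takes three vertices of a path only by taking all three attachment points, and it can always take the other two instead. Hence $\operatorname{mis}(G')=2\nu+\operatorname{mis}(G)$, and an independent set of size $2\nu+k$ in $G'$ yields one of size at least $k$ in $G$.

Number the vertices $1,\dots,N$ so that path edges join consecutive numbers. The other edges form a matching. Partition the vertices into matched pairs and singletons, number these groups, and let $g(v)\in[N]$ be the group of $v$.

**Vertex tasks.** The blocks, from left to right, are $L_1,\dots,L_N,R_N,\dots,R_1$. The orders are named $0,1,2$. All capacities and weights are 1. With $\rho=8^{-N-1}$, vertex $v$ has a task with range from $L_v$ to $R_{g(v)}$ and demands

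$$d_{v0}=\rho\,8^{\lceil v/2\rceil},\qquad d_{v1}=\rho\,8^{\lfloor v/2\rfloor},\qquad d_{v2}=\rho\,8^{g(v)}.$$

At each order, every exponent occurs at most twice. So all vertex tasks together demand less than 1.

**Edge tasks.** Give the path edge $\{k-1,k\}$ the block $L_k$ and the order $k\bmod2$. Give the matching edge of group $k$ the block $R_k$ and the order 2. Distinct edges receive distinct blocks.

Block $L_k$ is requested by the vertices $v\le k$, and block $R_k$ by those with $g(v)\le k$. So at the block and order of an edge $e$, its two endpoints have the same demand $t_e$, and all other vertex tasks there have smaller exponents. Those other tasks total at most $2t_e/7$.

Add a task for $e$ that requests only this block. Its demand is $1-3t_e/2$ at the order of $e$, and 2 at the other orders.

**Analysis.** A set is feasible exactly when it contains no edge task together with both endpoints of that edge. A missing edge task can be added after removing at most one vertex task. So every feasible set can be converted, without loss, into all the edge tasks plus an independent set of $G'$. Therefore

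$$\mathrm{OPT}=15\nu/2+\operatorname{mis}(G)\le31\operatorname{mis}(G).$$

A schedule of weight $(1-\eta)\mathrm{OPT}$ thus yields an independent set of $G$ of size at least $(1-31\eta)\operatorname{mis}(G)$. ∎

### Proof of Property 2

We use the hardness of label cover, which follows from the PCP theorem [16] and parallel repetition [17] applied to the regular formulas of [19].

> For $s\in(0,1/2]$, a 3SAT formula of size $N$ can be mapped in time $N^{O(\log(1/s))}$ to a biregular bipartite graph $(X,Y,E)$, alphabets $\Sigma,\Gamma$ of size $s^{-O(1)}$, and maps $\pi_e:\Sigma\to\Gamma$ for $e\in E$. A labeling satisfies $e=(x,y)$ if $\pi_e$ maps the label of $x$ to the label of $y$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies less than an $s$ fraction of the edges.

Let $L\ge2$ be an integer, $s=1/(4L^3)$ and $R=|\Gamma|\ge2$.

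**Options and tests.** An *option for $x$* is a pair $(x,a)$ with $a\in\Sigma$. It *hits* $(y,b)\in Y\times\Gamma$ if $\pi_e(a)=b$ for some edge $e=(x,y)$. A *test* is a sequence of $R$ elements of $Y\times\Gamma$. An option *passes* a test if it hits none of its elements, and a set of options passes if all its members do. We need two facts.

(i) *If the formula is satisfiable, some set with one option for each $x$ passes at least $1/4$ of the tests.*

The options of a perfect labeling hit one pair for each $y$. They therefore pass a fraction $(1-1/R)^R\ge1/4$ of the tests.

(ii) *If the formula is unsatisfiable, a set $O$ with options for at least $|X|/L$ vertices passes at most $1/L$ of the tests.*

Let $\Lambda_y$ be the set of labels $b$ such that $O$ hits $(y,b)$. Suppose the average of $|\Lambda_y|$ were at most $L$. Then at most a $1/(2L)$ fraction of $Y$ would have $|\Lambda_y|>2L^2$. By biregularity, at least a $1/(2L)$ fraction of the edges would join a vertex with an option in $O$ to a vertex with $|\Lambda_y|\le2L^2$.

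Label each such $x$ by one of its options, and each $y$ by a random member of $\Lambda_y$. In expectation this satisfies at least a $1/(4L^3)$ fraction of the edges, a contradiction. So $O$ hits a fraction $f>L/R$ of $Y\times\Gamma$. It passes a fraction $(1-f)^R\le e^{-L}\le1/L$ of the tests.

**The instance.** The blocks are the strings in $X^L$, in lexicographic order. The orders are the $L$-tuples $o=(o_1,\dots,o_L)$ of options. All capacities are 1.

Let $K$ be the number of tests. For every prefix $v\in X^t$ with $0\le t<L$ and every test $\tau$, create a task of weight $|X|^{-t}/K$. Its range consists of the blocks extending $v$. An order $o$ is *cheap* for this task if $o_k$ is an option for $v_k$ for all $k\le t$, and $o_{t+1}$ passes $\tau$. The demand is $1/n$ at cheap orders and 3 at all others.

Under a given assignment, call a task *available* if every order it sees is cheap. All available tasks fit together. No other task fits, even with capacity 2.

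**Satisfiable formulas.** Give block $(x_1,\dots,x_L)$ the tuple of options for $x_1,\dots,x_L$ supplied by (i). At each prefix, at least a quarter of the tasks are available. The tasks of each depth $t$ have total weight 1, so $\mathrm{OPT}\ge L/4$.

**Unsatisfiable formulas.** Fix any assignment. For $v\in X^t$, let $V(v)$ be $|X|^t$ times the weight of the available tasks whose prefix equals or extends $v$. Then $V(v)\le L$, and $V(v)=0$ when $t=L$. If $f_v$ is the fraction of the tasks with prefix $v$ that are available, then

$$V(v)=f_v+\frac1{|X|}\sum_{x\in X}V(vx).$$

Let $O_v$ be the set of options appearing in coordinate $t+1$ of the orders assigned to blocks extending $v$.

- Suppose $O_v$ has options for fewer than $|X|/L$ vertices. For every other vertex $x$ we have $V(vx)=0$. Hence $V(v)\le1+L/L=2$.
- Otherwise, (ii) gives $f_v\le1/L$. Hence $V(v)\le1/L+\max_xV(vx)$.

By induction, $V(v)\le2+(L-t)/L$. Every schedule therefore has weight at most 3, even with doubled capacities.

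**Parameters.** The two cases differ by a factor of $L/12$. For constant $L$ the reduction takes polynomial time, which proves the first statement.

For the second, take $L=\lceil(\log N)^{1/\eta}\rceil$. The instance has size $2^{\operatorname{polylog}N}$, and

$$\log r=L\log(|X||\Sigma|)=O(L\log L\log N)=O(L^{1+\eta}\log L).$$

Thus $(\log r)^{1-\eta}=o(L)$. An algorithm with that ratio would separate the two cases and decide 3SAT in time $2^{\operatorname{polylog}N}$. ∎
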